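\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Potential Proof of the Convergence Bound for\\ Memory-Based Dynamic Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memory-based dynamic graph neural networks (MDGNNs) are trained on batches of consecutive events, so some events read outdated memory. Su, Zou and Wu (2024) bound the convergence rate of this procedure in terms of the number of batches, the sampling variance and the memory coherence. We derive their bound, with its exact constants and for every number of epochs, from the monotonicity of one explicit potential. The proof takes a few lines and needs no auxiliary lemma, weighted average or case distinction. We take the hypotheses in the form in which the original proof uses them, as two moment inequalities for the update direction. Some such interpretation is necessary: we show that the bound is false if the hypotheses constrain only individual events and batches.
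\end{abstract}

\section{INTRODUCTION}

An MDGNN stores a vector at each vertex of an evolving graph and revises it whenever the vertex takes part in an event \citep{kumar,rossi}. For speed, the events in a temporal batch are handled in parallel. When two of them share a vertex, the later one misses the revision made by the earlier one, which distorts its gradient.

The main theorem of \citet[Theorem~2]{su} quantifies the effect on training. With $K$ batches per epoch, it bounds the smallest expected squared gradient norm over $T$ epochs by an explicit expression of order $\sqrt K\log T/\sqrt T$. Their argument follows the standard route for stochastic gradient descent (SGD). It sums descent inequalities, divides by the total weight, and ends with a ratio of two series. That route readily gives the order of the bound, but the stated inequality takes further work.

This paper gives a shorter route. Its contributions are the following.

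$\bullet$ We prove the bound for all $K,T\ge1$, with the original step size and constants (Theorem~\ref{thm:main}). The functions $\sqrt t$ and $\log t$ are built into a potential, and the theorem follows by comparing its first and last values.

$\bullet$ We make the hypotheses precise. The original statement gives them informally, and the original proof uses them as two inequalities (Assumption~\ref{ass:moments}). We assume those inequalities, and we show that under the weaker, literal reading no proof can exist (Proposition~\ref{prop:local}).

\section{RELATED WORK}

\paragraph{Training with Stale Information.}
The closest antecedent of the theorem of \citet{su} is Theorem~1 of \citet{dai}. It gives the rate $O(\log T/\sqrt T)$ for asynchronous SGD under a lower bound on gradient coherence. \citet{sheng} analyse pipelined MDGNN training under a different hypothesis, a bound on the distance between stale and exact memory. The bound studied here belongs to \citet{su}; our subject is its proof.

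\paragraph{Nonconvex SGD.}
The standard summation argument is that of \citet{ghadimi}; see \citet{weissmann} for a recent exposition. \citet[Section~4]{bottou} treat biased directions under moment conditions of the kind used below. This is the simplest earlier approach we know, and we borrow its one-step descent estimate unchanged. Methods that cycle through the data require some control of the disagreement between components \citep{mishchenko}. Our second counterexample adapts the classical example of cycling between two quadratics \citep{luo}.

\paragraph{Potential Functions.}
Potential proofs for gradient methods are well established \citep{bansal,taylor}. For nonconvex gradient descent, \citet[Section~2.1]{diakonikolas} use the loss plus a running sum of squared gradient norms. They and \citet{abbas} also sharpen bounds by applying $\|\nabla f\|^2\le2L(f-\inf f)$ at the last iterate. What we add is a closed-form potential suited to the stated bound, together with the use of that inequality at both ends of the run.

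\section{PRELIMINARY AND BACKGROUND}\label{sec:prelim}

\paragraph{Temporal Batch Training.}
An event set $\mathcal E$ is cut into $K=|\mathcal E|/b$ consecutive batches of size $b$. Let $\Loss:\mathbb R^d\to\mathbb R$ be the loss under sequential processing. Let $\nabla\hat\Loss_i$ be the gradient computed from batch $i$ with parallel processing and sampled negative events. Epoch $t\ge1$ performs the updates
\begin{equation}\label{eq:train}
\theta_t^{(0)}=\theta_t,\qquad
\theta_t^{(i)}=\theta_t^{(i-1)}-\eta_t\nabla\hat\Loss_i(\theta_t^{(i-1)})\quad(1\le i\le K),\qquad
\theta_{t+1}=\theta_t^{(K)}.
\end{equation}
The prescribed step size is undefined at $t=0$, so the first epoch starts from the given initial parameter: $\theta_1=\theta_0$. Logarithms are natural.

\paragraph{The Original Conditions.}
An event $e$ is \emph{pending} on each earlier event of its batch with which it shares a vertex. Let $u$ be the gradient of the loss of $e$ under fresh memory. The \emph{memory coherence} of $e$ is the least value of $\langle\tilde u,u\rangle/\|u\|^2$, where $\tilde u$ is the same gradient under the memory left by one of those earlier events. \citet{su} list three conditions:
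\begin{enumerate}
\item[(1)] sampled batch gradients are unbiased, with variance at most $\sigma_{\max}^2$;
\item[(2)] the loss is bounded below and has an $L$-Lipschitz gradient;
\item[(3)] the memory coherence is at least $\mu$.
\end{enumerate}

\paragraph{The Conditions as Inequalities.}
The proof in \citet[Appendix~C]{su} drops the batch index and compares every update with the single function $\Loss$. Conditions (1) and (3) enter once, when expectations are taken in the smoothness inequality, and they do so in the following form.

\begin{assumption}\label{ass:moments}
There is $\mu\in(0,1]$ such that every update in \eqref{eq:train}, made from the point $x=\theta_t^{(i-1)}$ with the gradient $g=\nabla\hat\Loss_i(x)$, satisfies
\begin{equation}\label{eq:moments}
\E\langle g,\nabla\Loss(x)\rangle\ge\mu\,\E\|\nabla\Loss(x)\|^2,
\qquad
\E\|g\|^2\le\E\|\nabla\Loss(x)\|^2+\sigma_{\max}^2 .
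\end{equation}
\end{assumption}

The restriction $\mu\le1$ is implicit in the original proof, which obtains the second inequality from unbiasedness. For an unbiased first update, the first inequality reads $(1-\mu)\|\nabla\Loss(\theta_0)\|^2\ge0$. So either $\mu\le1$, or $\theta_0$ is stationary and there is nothing to prove. We do not need unbiasedness itself.

All expectations below are finite. Indeed, $\nabla\Loss$ grows at most linearly, so \eqref{eq:moments} shows inductively that each iterate has a finite second moment, and $\Loss$ grows at most quadratically.

\section{THEORETICAL ANALYSIS}

We first state the convergence bound and then explain why its hypotheses take this form.

\begin{theorem}[The bound of \citealp{su}]\label{thm:main}
Suppose that $\Loss$ has an $L$-Lipschitz gradient, that $\Loss^\ast=\inf\Loss$ is finite, and that Assumption~\ref{ass:moments} holds for the iteration \eqref{eq:train} with $\eta_t=\mu/(L\sqrt{Kt})$. Then, for every $T\ge1$,
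\begin{equation}\label{eq:bound}
\min_{0\le t\le T}\E\|\nabla\Loss(\theta_t)\|^2
\le\left(\frac{2\sqrt K L\,(\Loss(\theta_0)-\Loss^\ast)}{\mu^2}
+\sqrt K\sigma_{\max}^2\log T\right)\frac1{\sqrt T}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. If an optimal parameter $\theta^\ast$ exists, then $\Loss^\ast=\Loss(\theta^\ast)$. If one prefers to let $\theta_t$ denote the end of epoch $t$, the minimum includes one more iterate, so the bound holds under that convention too.

Assumption~\ref{ass:moments} relates each update to the gradient of the whole loss. One could instead read conditions (1) and (3) literally, as statements about each batch and each event separately. The bound then fails.

\begin{proposition}\label{prop:local}
There are instances with two events, quadratic losses and $\sigma_{\max}=0$ that satisfy condition (1) batch by batch, condition (2), and condition (3) event by event, but violate \eqref{eq:bound}. This is so whether the batch gradient estimated in condition (1) is taken with (a) stale memory or (b) fresh memory.
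\end{proposition}

The instances are given in Appendix~\ref{app:local}. They show that \eqref{eq:moments} has to be treated as a hypothesis, in the original proof as well as in ours.

\subsection{Theoretical Discussion}

\paragraph{Comparison with the Standard Argument.}
Write $m$ for the left side of \eqref{eq:bound}, and write the right side as $(D_1+V\log T)/\sqrt T$ with $V=\sqrt K\sigma_{\max}^2$. Summing the descent estimates and dividing by the total weight gives
\[
m\le\frac{D_1+VH_T}{S_T},\qquad H_T=\sum_{t=1}^T\frac1t,\qquad S_T=\sum_{t=1}^T\frac1{\sqrt t}.
\]
To conclude, one wants $H_T/S_T\le\log T/\sqrt T$, which is false for $T\le4$. A proof of \eqref{eq:bound} along these lines must therefore compare the two series for large $T$ and handle the short runs separately. The original proof omits this step. Its penultimate display has the noise term $2VH_T/S_T$, which exceeds $V\log T/\sqrt T$ for every $T$ when $V>0$.

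The potential removes the weighted average, the comparison of series and the separate cases. We also avoid the original identification of a sum of $K$ squared gradient norms with the squared norm of one epoch gradient. It is enough to keep the first summand.

\paragraph{Hypotheses on Whole Epochs.}
The original statement also mentions the gradient of an entire epoch. One may accordingly impose \eqref{eq:moments} only on $x=\theta_t$ and the accumulated gradient $g=\sum_i\nabla\hat\Loss_i(\theta_t^{(i-1)})$, with the accumulated variance $K\sigma_{\max}^2$ in place of $\sigma_{\max}^2$. The same proof covers this reading. Since $\theta_{t+1}=x-\eta_tg$, a single use of \eqref{eq:smooth} gives \eqref{eq:epoch}, and nothing else changes.

\section{CONCLUSION}

The convergence bound for temporal batch training follows from two substitutions in the smoothness inequality and one monotone potential. The argument gives the published constants for all horizons at once.

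\paragraph{Limitations and Future Work.}
The one-step estimate is standard, and the simplification lies in the passage from that estimate to the bound. Like the original analysis, ours treats $\Loss$ as a fixed function and relies on \eqref{eq:moments}. It would be useful to find conditions on the architecture and the event stream that imply these inequalities.

\appendix

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $m$ be the left side of \eqref{eq:bound}, and put
\[
D_t=\frac{2\sqrt KL}{\mu^2}\,\E[\Loss(\theta_t)-\Loss^\ast],\qquad V=\sqrt K\sigma_{\max}^2 .
\]
The claim is that $m\sqrt T-V\log T\le D_1$. Integrating the Lipschitz gradient along a segment gives
\begin{equation}\label{eq:smooth}
\Loss(x-v)\le\Loss(x)-\langle v,\nabla\Loss(x)\rangle+\tfrac L2\|v\|^2 .
\end{equation}

Taking $v=\nabla\Loss(x)/L$ shows that $\|\nabla\Loss(x)\|^2\le2L(\Loss(x)-\Loss^\ast)$. Since $\mu^2\le1\le\sqrt K$, it follows that $m\le D_1$ and $m\le D_T$.

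Now take $v=\eta_tg$. By \eqref{eq:moments} and $L\eta_t\le\mu$,
\[
\E[\Loss(x-\eta_tg)-\Loss(x)]\le-\tfrac12\mu\eta_t\,\E\|\nabla\Loss(x)\|^2+\tfrac12L\eta_t^2\sigma_{\max}^2 .
\]
Add this over the $K$ updates of an epoch $t<T$, and discard every gradient term except the first, where $x=\theta_t$. Multiplying by $2\sqrt KL/\mu^2$ yields
\begin{equation}\label{eq:epoch}
D_{t+1}-D_t\le-\frac m{\sqrt t}+\frac Vt .
\end{equation}

Because $\sqrt{t+1}-\sqrt t\le\frac1{2\sqrt t}$ and $\log\frac{t+1}t\ge\frac1{t+1}\ge\frac1{2t}$, inequality \eqref{eq:epoch} shows that
\[
\Phi_t=\tfrac12D_t+m\sqrt t-V\log t
\]
is nonincreasing for $1\le t\le T$. From $\Phi_T\le\Phi_1$ and $m\le\frac12(D_1+D_T)$ we obtain
\[
m\sqrt T-V\log T\le\tfrac12(D_1-D_T)+m\le D_1. \qedhere
\]
\end{proof}

\section{PROOF OF PROPOSITION~\ref{prop:local}}\label{app:local}

This appendix concerns only the choice of hypotheses. Theorem~\ref{thm:main} does not depend on it.

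\begin{proof}
Take two events at a common vertex, no sampling noise, and the losses
\[
\ell_1(\theta)=\tfrac14(\theta+1)^2,\qquad \ell_2(\theta)=\tfrac s4(\theta-1)^2,\qquad\theta\in\mathbb R .
\]
Here $s$ is the memory read by the second event. It equals $1$ when fresh and $\frac12$ when stale.

\emph{(a)} Put both events in one batch, so $K=1$. The sequential loss is $\Loss(\theta)=(\theta^2+1)/2$, and $L=1$. The stale gradient of the second event is half its fresh gradient, so condition (3) holds with $\mu=\frac12$. (If coherence is computed from derivatives in $s$, the ratio is $1$ and $\mu=\frac12$ is still a lower bound.) The algorithm uses the exact stale batch gradient $(3\theta+1)/4$, so condition (1) holds. Started at $\theta_0=-\frac13$, it never moves. The left side of \eqref{eq:bound} is $1/9$ and the right side is $4/(9\sqrt T)$, so the bound fails for all $T>16$.

\emph{(b)} Put each event in its own batch, so $K=2$. No event is pending and each update uses the exact fresh gradient. Conditions (1) and (3) therefore hold with $\sigma_{\max}=0$ and $\mu=1$. Fix any $a\in[0,\frac12]$ and let
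\[
\Loss(\theta)=\ell_1(\theta)+\ell_2\bigl(\theta-2a\,\ell_1'(\theta)\bigr).
\]
For $a=0$ this is the plain sum of the batch losses. For $a>0$ it is the loss accumulated along an epoch with learning rate $2a$, as in Eq.~2 of \citet{su}. In either case
\[
\Loss'(\theta)=c\,\theta+\tfrac12a^2,\qquad c=\tfrac12\bigl(1+(1-a)^2\bigr)\in(\tfrac12,1].
\]
Thus condition (2) holds with $L=1$, and the minimizer satisfies $\theta^\ast\le0$.

With $h_t=\eta_t/2$, epoch $t$ applies the increasing map $F_t(\theta)=(1-h_t)^2\theta+h_t^2$. Fix $T\ge8$, set $\varepsilon=h_T/2$, and start at $\theta_0=\theta^\ast+\varepsilon\le\varepsilon$. For $t\le T$,
\[
F_t(\theta_0)-\theta_0=h_t\bigl(h_t-(2-h_t)\theta_0\bigr)\ge h_t(h_t-2\varepsilon)\ge0 .
\]
By induction, $\theta_t\ge\theta_0$ for all $t\le T+1$. The left side of \eqref{eq:bound} is therefore $c^2\varepsilon^2$, while the right side is $c\,\varepsilon^2\sqrt{2/T}\le c\,\varepsilon^2/2<c^2\varepsilon^2$.
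\end{proof}

\paragraph{The Range of $\mu$.}
The restriction $\mu\le1$ cannot simply be deleted from Assumption~\ref{ass:moments}. Take $K=L=1$, $\Loss(\theta)=\theta^2/2$, $g=2\theta$, $\mu=2$ and $\theta_0=1$. The iterates obey $\theta_{t+1}=(1-4/\sqrt t)\,\theta_t$ and vanish after epoch $16$, so \eqref{eq:moments} holds with a finite $\sigma_{\max}$. At $T=1$, however, \eqref{eq:bound} would read $1\le\frac14$.

\end{document}
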